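# Quadratic Lower Bounds for Interpolation-based Globality Certificates for Kreiss Constants and the Distance to Uncontrollability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitchell's algorithms for Kreiss constants and the distance to uncontrollability certify global optimality by interpolating a function of one angle. For matrices of order $n$ they do $\mathcal O(kn^3)$ work, where the number $k$ of function evaluations has often been observed to behave like a constant. For each of the three certificate functions, we prove that the worst-case size of a piecewise polynomial approximation with a fixed, sufficiently small relative error is $\Theta(n^2)$. Thus, in exact arithmetic and at cubic cost per evaluation, the last certificate alone can require $\Omega(n^5)$ work, wherever the nodes are placed. Our discrete-time examples fill an open set of matrices with norm below $4$, and their certificates have at least $n^2/2-\mathcal O(n)$ jumps, contrary to an earlier continuity claim. For the distance to uncontrollability of complex systems with $n$ inputs, we also construct certificates with $\Omega(n^3)$ points of nondifferentiability. For such systems we determine, up to a factor $\log n$, how many oscillations of a given small height are possible when the eigenvalue moduli of the underlying pencils span a ratio of at most $X$, for any $X\ge n^3$.

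**Notation:** $\|\cdot\|$ is the spectral norm, $\kappa(\cdot)$ the corresponding condition number, $\|\cdot\|_\infty$ the supremum norm, and $J$ the lower shift matrix. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripted constants are fixed within a section. We always write
$$z=re^{i\theta},\qquad w=re^{-i\theta},\qquad x=r\cos\theta,$$
where $\theta$ is real but $r$ may be complex. Matrices are complex and arithmetic is exact.

## 1 Introduction

We first recall the three quantities and the certificates used to compute them, and then state our results.

### 1.1 Kreiss constants and the distance to uncontrollability

The continuous- and discrete-time Kreiss constants of $A\in\mathbb C^{n\times n}$ are
$$\mathcal K(A)=\sup_{\operatorname{Re}z>0}(\operatorname{Re}z)\|(zI-A)^{-1}\|\quad\text{and}\quad \mathcal K(A)=\sup_{|z|>1}(|z|-1)\|(zI-A)^{-1}\|.$$
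By [Eis84], the distance to uncontrollability of $\dot y=Ay+Bu$ is
$$\tau(A,B)=\min_{z\in\mathbb C}\sigma_{\min}\big([A-zI\;\;B]\big).$$

Gu [Gu00] gave a 2D level-set test for $\tau(A,B)$ that costs $\mathcal O(n^6)$, and Burke, Lewis, and Overton [BLO04] combined it with local optimization. Divide-and-conquer lowers the cost of a test to $\mathcal O(n^4)$ on average and $\mathcal O(n^5)$ in the worst case [GMO+06]. Tests with the same costs exist for Kreiss constants [Mit20].

Mitchell [Mit21] replaced these tests by the interpolation of a function of one angle, each value of which requires the spectrum of a pencil of order $2n$. In his experiments this is often faster by orders of magnitude.

### 1.2 Interpolation-based globality certificates

Given a level $\gamma>0$, define the *level polynomial*
$$P(r,\theta)=\det\big((zI-A)(wI-A^*)+E\big),\tag{1.1}$$
where $E=-\gamma^2x^2I$ for the continuous-time Kreiss constant, $E=-\gamma^2(r-1)^2I$ for the discrete-time one, and $E=BB^*-\gamma^2I$ for $\tau(A,B)$. The two lower blocks of each pencil in [Mit21, Theorems 2.1, 3.1, 4.1] commute, so its determinant at $\lambda=ir$ is $(-1)^nP(r,\theta)$.

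We call $\gamma$ *admissible* if $P(0,\theta)\ne0$ and, for Kreiss constants, $\gamma<1$. Then $P(\cdot,\theta)$ is a real polynomial of exact degree $2n$ with nonzero roots. Its coefficients are trigonometric polynomials of degree at most $2n$.

For any polynomial $Q(\cdot,\theta)$ with nonzero roots, put
$$\phi_Q(\theta)=\min\{|\operatorname{Arg}r|:Q(r,\theta)=0\}.\tag{1.2}$$
The certificates of [Mit21] are the following functions.

- For the continuous-time Kreiss constant, $g_\gamma=\phi_P^2$ on $(-\pi/2,\pi/2)$.
- For the distance to uncontrollability, $f_\gamma=\phi_P^2$ on $(-\pi,\pi]$.
- For the discrete-time Kreiss constant, $h_\gamma$ is defined on $(-\pi,\pi]$ in the same way, except that roots in $[0,1]$ are omitted from (1.2). We take an empty minimum to be $\pi$.

Note that $\phi_Q$ depends continuously on the coefficients of $Q$ while the leading and constant ones are nonzero, and that $\phi_{Q_1Q_2}=\min\{\phi_{Q_1},\phi_{Q_2}\}$. The level polynomial of a direct sum is the product of those of the summands.

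The *final* level is $\gamma=\mathcal K(A)^{-1}$ or $\gamma=\tau(A,B)$. A correct run of [Mit21, Algorithm 2.1] stops only after interpolating the certificate at this level. The *spread* $\chi$ of a certificate is $\sup|r|/\inf|r|$, taken over all roots of $P$ at all angles.

### 1.3 Motivation and contribution of the paper

The work bound in [Mit21] is $\mathcal O(kn^3)$, where $k$ counts evaluations of the certificate. Section 2.2 of that paper reports that $k$ often behaves like a large constant, but no bound on $k$ is proved. The recent survey [NP26] likewise describes the method as effective in practice and conditional on accurate interpolation.

The closest results that we know are upper bounds on related counts. Rectangular pseudospectra have at most quadratically many components [BLO04]. For square pseudospectra, the zero set of the analogous certificate has at most $n$ components [Mit19, Theorem 4.7]. Convergence rates for polynomial approximation of a fixed spectral abscissa function are studied in [FM18]. None of these bounds $k$ from below in terms of $n$.

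To be independent of any particular software, we allow the best possible approximant. A piecewise polynomial is defined on a finite partition into intervals, single points being allowed. Its *size* is the sum of $1+\text{degree}$ over its pieces. Let $k(p,\varepsilon)$ be the least size of a piecewise polynomial within $\varepsilon$ of $p$ in the supremum norm. In piecewise interpolation a node serves at most three pieces, so accuracy $\varepsilon$ requires at least $k(p,\varepsilon)/3$ evaluations.

**Theorem 1.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for each of the three problems.*

*i. For every sufficiently large $n$, there is a stable matrix of order $n$, or a controllable pair of $n\times n$ matrices, whose final level is admissible and whose final certificate $p$ satisfies*
$$k(p,\varepsilon_0\|p\|_\infty)\ge cn^2.$$

*ii. Every certificate $p$ at an admissible level satisfies $k(p,\varepsilon\|p\|_\infty)\le Cn^2/\varepsilon$ for $0<\varepsilon\le1$.*

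With the cubic cost per evaluation used in [Mit21], a single certificate can therefore cost $\Omega(n^5)$. No choice of nodes, degrees, or breakpoints gives a better worst-case exponent than that of a divide-and-conquer test. This is a lower bound for interpolating these functions, not for computing $\mathcal K(A)$ or $\tau(A,B)$ by other means.

Our lower bounds count oscillations. For $a<b$, let $\operatorname{osc}(p;a,b)$ be the largest $L$ for which there are angles $\theta_1<\theta_1'<\dots<\theta_L<\theta_L'$ with $p(\theta_j)\le a$ and $p(\theta_j')\ge b$.

**Lemma 1.2.** *If $\varepsilon<(b-a)/2$, then $k(p,\varepsilon)\ge2\operatorname{osc}(p;a,b)$.*

*Proof.* An approximant minus $(a+b)/2$ alternates strictly in sign at the $2L$ angles. A piece of degree $d$ can therefore contain at most $d+1$ of them. ∎

Since every certificate is at most $\pi^2$, Theorem 1.1(i) follows from this lemma and Theorems 2.2, 3.2, and 4.3. We treat continuous time in §2, discrete time in §3, and the distance to uncontrollability in §4. In §5 we prove part (ii), along with a bound in terms of the spread that matches Theorem 4.3 up to a factor $\log n$. Concluding remarks are in §6.

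## 2 A lower bound for continuous-time Kreiss constants

We first realize a large family of functions as limits of level polynomials, and then select an oscillating member of that family.

### 2.1 Prescribing the level polynomial

Let $\zeta(z)=(z-1)/(z+1)$ and
$$q_\pm=(z\pm1)(w\pm1)=r^2\pm2x+1,\qquad s=\zeta(z)\zeta(w)=q_-/q_+.$$
Thus $1-s=4x/q_+$.

**Lemma 2.1.** *Let $H=(h_{jk})_{j,k=0}^{N-1}$ be Hermitian positive definite, and put*
$$\Psi(r,\theta)=1-(1-s)^2\sum_{j,k}h_{jk}\zeta(w)^j\zeta(z)^k.\tag{2.1}$$
*Suppose that the minimum of $\Psi$ over $r>0$, $|\theta|<\pi/2$ is zero. Then there are matrices $A_\eta$ of order $N+1$ with spectrum $\{-1\}$ such that, as $\eta\to0^+$, we have $\eta\mathcal K(A_\eta)\to1$ and the final level polynomials converge to $P_0=q_+^{N+1}\Psi$. The final certificates converge uniformly to $\phi_{P_0}^2$.*

*Proof.* Put $v(z)=4(z+1)^{-2}H^{1/2}(1,\zeta(z),\dots,\zeta(z)^{N-1})^T$. Then $\Psi=1-x^2v(\bar w)^*v(z)$, so the hypothesis says that $\sup_{\operatorname{Re}z>0}(\operatorname{Re}z)\|v(z)\|=1$.

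Since $\zeta=1-2/(z+1)$, there is an invertible $T$ such that $v(z)=(z+1)^{-1}T((z+1)I-J)^{-1}e_1$. Set $\hat A=T(J-I)T^{-1}$ and
$$A_\eta=\begin{bmatrix}-1&0\\ \eta^{-1}Te_1&\hat A\end{bmatrix}.$$
The resolvent $R(z)$ of $A_\eta$ satisfies
$$\eta R(z)=\begin{bmatrix}0&0\\ v(z)&0\end{bmatrix}+\eta\begin{bmatrix}(z+1)^{-1}&0\\0&(zI-\hat A)^{-1}\end{bmatrix}.$$
Hence $|\eta\mathcal K(A_\eta)-1|\le\eta\mathcal K(\hat A)$, and the final level satisfies $\gamma/\eta\to1$. For $z,w\ne-1$,
$$P=q_+^{N+1}\det\big(I-\gamma^2x^2R(z)R(\bar w)^*\big)\longrightarrow q_+^{N+1}\big(1-x^2v(\bar w)^*v(z)\big)=P_0.$$
These polynomials lie in a fixed finite-dimensional space, so their coefficients converge uniformly in $\theta$. The leading and constant coefficients of $P_0$ are $1$, which gives the last assertion. ∎

### 2.2 A certificate $g_\gamma$ with quadratically many oscillations

The choice $H=\operatorname{diag}(1,\dots,N)$ truncates the Bergman kernel $(1-s)^{-2}=\sum_k(k+1)s^k$. It makes $\Psi$ exponentially small on compact subsets of the right half-plane, so a small perturbation of $H$ controls $\Psi$ there.

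**Theorem 2.2.** *For every sufficiently large $n$, there is a matrix of order $n$ with all eigenvalues in the open left half-plane whose final level $\gamma$ is admissible and satisfies*
$$\chi\le Cn^2,\qquad\|g_\gamma\|_\infty\le Cn^{-2},\qquad\operatorname{osc}(g_\gamma;Cn^{-4},cn^{-2})\ge cn^2.$$

*Proof.* Let $N=n-3$ and $d=\lfloor c_0N\rfloor$, where $c_0<1/13$ is chosen in Step 3.

*Step 1: the function $\Psi$.* Define
$$\nu(x)=\sin(4d\arctan x),\qquad t(\theta)=1+\tfrac12\sin(2d\theta),\qquad W_\pm=x-t(\theta)\pm\frac id\,\nu(x),$$
and $\Pi=r^{4d}(1+x^2)^{4d}W_+W_-$. We have $r^2=zw$, $2x=z+w$, and
$$2i\,r^{2d}\sin(2d\theta)=z^{2d}-w^{2d},\qquad 2i(1+x^2)^{2d}\nu(x)=(1+ix)^{4d}-(1-ix)^{4d}.$$
So $\Pi$ is a polynomial in $(z,w)$ of degree at most $D=12d+2<N$, and the moduli of its coefficients sum to at most $C_1^d$. It is nonnegative for real $r$.

Using $z/(z+1)=(1+\zeta)/2$ and $1/(z+1)=(1-\zeta)/2$, we obtain
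$$\Pi/q_+^D=\sum_{j,k\le D}a_{jk}\zeta(w)^j\zeta(z)^k,\qquad\sum|a_{jk}|\le C_1^d.$$
The matrix $(a_{jk})$ is Hermitian, because this function is real when $w=\bar z$. Pad it with zeros to order $N$, put $\epsilon=C_1^{-d}/2$, and take the positive definite matrix $H=\operatorname{diag}(1,\dots,N)-\epsilon(a_{jk})$. Then (2.1) becomes
$$\Psi=s^N(N+1-Ns)+\frac{16\epsilon x^2\,\Pi}{q_+^{D+2}}.\tag{2.2}$$
Both terms are nonnegative for $r>0$, $|\theta|<\pi/2$, and both vanish at $(r,\theta)=(1,0)$. Thus Lemma 2.1 applies.

Call $\theta\in[\pi/6,\pi/3]$ a *peak* if $|\nu(t(\theta))|=1$, and a *dip* if $\nu(t(\theta))=0$. On this interval $t$ traverses $[1/2,3/2]$ at least $cd$ times, and $4d\arctan t$ changes by more than $2d$ in each traversal. Hence dips and peaks alternate at least $cd^2$ times.

*Step 2: at a peak, $\phi_{P_0}\ge c/N$.* Let $r=|r|e^{i\psi}$ with $|\psi|\le c_1/N$, and let $x_0=|x|$. Since $|\nu'|\le4d$ on the real line, we have $|\nu(x_0)|\ge1/2$ whenever $|x_0-t|\le1/(8d)$. Therefore
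$$|W_\pm(x_0)|\ge\max\Big\{|x_0-t|,\frac1{8d}\Big\}\ge\frac{1+x_0}{32d}.$$
Integration along the arc from $x_0$ to $x$ gives $|\arctan x-\arctan x_0|\le|\psi|$. It follows that $|W_\pm(x)-W_\pm(x_0)|\le C(1+x_0)|\psi|$. For small $c_1$, the product $W_+W_-$ is thus nonzero and has argument of modulus at most $Cd|\psi|$.

Apart from this product and positive constants, each term of (2.2) consists of $\mathcal O(N)$ factors taken from
$$r,\qquad q_-,\qquad q_+,\qquad q_++4Nx,\qquad1+x^2$$
and their reciprocals. These polynomials have degree at most two, are positive for $r>0$, and have no nonzero root with $|\operatorname{Arg}r|<\pi/6$. Each therefore has argument of modulus at most $C|\psi|$. If $c_1$ is small, both terms of (2.2) have positive real part, and so $P_0(r,\theta)\ne0$.

*Step 3: at a dip, $\phi_{P_0}<N^{-2}$.* Let $r_0=t/\cos\theta\in[1/2,3]$ and $r_1=r_0(1+N^{-3})$. At $r_0$, the second term of (2.2) vanishes, and $0<s\le s_0$ for an absolute constant $s_0<1$. At $r_1$, we have $W_+W_-\ge N^{-6}/4$, so $\Psi\ge C_2^{-d}N^{-6}$. Since $q_+$ increases with $r$,
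$$\frac{P_0(r_1,\theta)}{P_0(r_0,\theta)}\ge\frac{C_2^{-d}N^{-6}}{(N+1)s_0^N}.$$
Choose $c_0$ so that $C_2^{c_0}s_0<1$. The right side then tends to infinity with $N$.

If $\phi_{P_0}(\theta)\ge N^{-2}$, however, every root is at distance at least $r_0/(2N^2)$ from $r_0$. The left side is then at most $(1+2/N)^{2N+2}$, which is bounded. This is a contradiction for large $N$.

*Step 4: the spread.* If $|r|\ge20N$ or $|r|\le1/(20N)$, then $|1-s|\le1/(4N)$ and $|\zeta(z)|,|\zeta(w)|\le1+1/N$. Since $\sum|h_{jk}|\le N^2$, (2.1) gives $|\Psi-1|\le e^2/16<1$. So $P_0$ has no roots there.

*Step 5: bounding the height.* Take $A_\eta$ from Lemma 2.1, with final level $\gamma$. For small $\eta$ we can choose $b>0$ with $\gamma(b+1/b)=2\sqrt{1-N^{-2}}$. At level $\gamma$, the matrix
$$A'=\begin{bmatrix}0&-1/b\\ b&0\end{bmatrix}$$
has level polynomial $Q=(r^2-\gamma^2x^2-1)^2+4x^2/N^2$. This is positive on the open right half-plane, so $\sigma_{\min}(zI-A')-\gamma\operatorname{Re}z$ has no zero there. The difference is positive for large real $z$, and hence $\mathcal K(A')\le1/\gamma$.

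As $\eta\to0$, the roots of $Q$ tend uniformly to $\pm e^{\pm i\varphi}$, where $\varphi=\arcsin(N^{-1}\cos\theta)$. This angle is less than $2/N$ everywhere and at least $1/(2N)$ on $[\pi/6,\pi/3]$.

Finally, let $A=A_\eta\oplus(A'-\eta'I)$, with $\eta$ and then $\eta'>0$ sufficiently small. Shifting a matrix to the left does not increase its Kreiss constant, so $\gamma$ is the final level of $A$. The function $\sqrt{g_\gamma}$ is as close as we wish to $\min\{\phi_{P_0},\varphi\}$, and the assertions follow from Steps 1–4. ∎

## 3 A lower bound for discrete-time Kreiss constants

In discrete time there is a simpler mechanism. Two real roots in $(0,1)$ are ignored by $h_\gamma$, but if they collide and leave the real axis, $h_\gamma$ drops at once to nearly zero. We arrange quadratically many such collisions. That real eigenvalues of opposite Krein signature can split in this way is classical; see [KM14].

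### 3.1 A block that fixes the Kreiss constant

**Lemma 3.1.** *The matrix*
$$A'=\begin{bmatrix}-1/2&3\\0&-1/2\end{bmatrix}$$
*has discrete-time Kreiss constant $5/3$. For $\gamma=3/5$ and $\theta$ near zero, its level polynomial has one simple root in $(0.49,0.51)$, and its other roots are nonzero and satisfy $(\operatorname{Arg}r)^2>2$.*

*Proof.* Put $\omega=(z+\frac12)(w+\frac12)$ and $y=\frac35(r-1)$. The level polynomial is $(\omega-y^2)^2-9y^2=Q_-Q_+$, where $Q_\pm=\omega-y^2\pm3y$. Explicitly,
$$Q_-=(0.8r-1.3)^2+(1+\cos\theta)r,\qquad Q_+=0.64r^2+(2.52+\cos\theta)r-1.91.$$

For $r>1$, the singular values of $zI-A'$ have product $\omega$ and difference $3$. Thus $\sigma_{\min}(zI-A')-y$ has the sign of $Q_-$, which is nonnegative and vanishes at $z=-13/8$. This gives the Kreiss constant.

At $\theta=0$, the roots of $Q_-$ have arguments $\pm\arccos(1/26)$, whose square exceeds $2$. The polynomial $Q_+$ has one negative root and one root $0.497\ldots$. ∎

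### 3.2 A certificate $h_\gamma$ with quadratically many jumps

**Theorem 3.2.** *Let $n\ge4$ and $L=\lfloor(n-2)^2/4\rfloor$. There is a matrix $A$ of order $n$ with $\|A\|<4$, spectral radius below $3/4$, and $\mathcal K(A)=5/3$, whose final level is admissible and satisfies*
$$\operatorname{osc}(h_\gamma;1/100,2)\ge L.$$
*Moreover, $h_\gamma$ has at least $2L$ discontinuities. Both conclusions hold for the final certificates of all matrices in a neighborhood of $A$.*

*Proof.* Fix $\gamma=3/5$. The level polynomial of a scalar $\lambda$ is
$$q_\lambda(r,\theta)=r^2-2r\operatorname{Re}(\lambda e^{-i\theta})+|\lambda|^2-\tfrac9{25}(r-1)^2.$$
With $\lambda_*=(27+9i)/40$, we have
$$q_0(r,\theta)=\tfrac{16}{25}\big(r-\tfrac38\big)\big(r+\tfrac32\big),\qquad q_{\lambda_*}(r,0)=\tfrac{16}{25}\big(r-\tfrac38\big)\big(r-\tfrac{39}{64}\big).$$

For small real $\alpha$, let $\varrho(\theta,\alpha)$ be the root of $q_\alpha$ near $3/8$. At $(0,0)$ we have $\partial_\theta\varrho=0$ and $\partial_\alpha\varrho\ne0$. For small $\theta$, let $u(\theta)$ and $v(\theta)$ be the roots of $q_{\lambda_*}$ near $3/8$ and $39/64$. Both have nonzero derivative at zero, since $\partial_\theta q_{\lambda_*}(r,0)=-2r\operatorname{Im}\lambda_*$. The roots belonging to the scalar $\lambda_*e^{i\beta}$ are $u(\theta-\beta)$ and $v(\theta-\beta)$.

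Fix a sufficiently short closed interval $\mathcal I$ around zero. By the implicit function theorem, for small $\alpha,\beta$ the equation
$$\varrho(\theta,\alpha)=u(\theta-\beta)$$
has a unique solution $\theta=\Theta(\alpha,\beta)$ in $\mathcal I$. It lies in the interior, and both partial derivatives of $\Theta$ are nonzero.

Let $m=\lfloor(n-2)/2\rfloor$ and $m'=n-2-m$, so that $mm'=L$. Choose distinct small $\beta_1,\dots,\beta_{m'}$. Then choose distinct $\alpha_1,\dots,\alpha_m$ so close to zero that the $L$ angles $\theta_{jk}=\Theta(\alpha_j,\beta_k)$ are distinct. Put $\lambda_k=\lambda_*e^{i\beta_k}$ and
$$A=A_\epsilon\oplus A',\qquad A_\epsilon=\begin{bmatrix}\operatorname{diag}(\alpha_j)&\epsilon\mathbf 1\\0&\operatorname{diag}(\lambda_k)\end{bmatrix},$$
where $\mathbf 1$ is the $m\times m'$ matrix of ones. For small $\epsilon$ we have $\|A_\epsilon\|<3/4$, so $\mathcal K(A)=5/3$ by Lemma 3.1. The level is admissible because $|\alpha_j|$ and $|\lambda_*|$ differ from $3/5$.

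Consider first $\theta=\theta_{jk}$. Let $r_0$ be the common root of $q_{\alpha_j}$ and $q_{\lambda_k}$. No other scalar factor vanishes there. In the matrix in (1.1) for $A_\epsilon$, set $r=r_0+\epsilon y$ and divide the two rows belonging to $\alpha_j$ and $\lambda_k$ by $\epsilon$. As $\epsilon\to0$, the off-diagonal entries of all other rows tend to zero. The determinant therefore converges, locally uniformly in $y$, to a nonzero multiple of
$$(\partial_rq_{\alpha_j})(\partial_rq_{\lambda_k})\,y^2-|r_0e^{i\theta}-\lambda_k|^2.$$
The two derivatives have opposite signs, since $r_0$ is the larger root of one quadratic and the smaller root of the other. Also $|r_0e^{i\theta}-\lambda_k|=\frac35(1-r_0)>0$. The limit thus has nonreal roots. By Hurwitz's theorem, $P$ has a nonreal root $r_0+\mathcal O(\epsilon)$, and $h_\gamma(\theta_{jk})=\mathcal O(\epsilon^2)$.

Next fix an angle inside each of the $L+1$ intervals into which the $\theta_{jk}$ divide $\mathcal I$. At these angles and for $\epsilon=0$, the positive roots of $P$ are simple and lie in $(0,1)$, and all other roots satisfy $(\operatorname{Arg}r)^2>2$. Since $P$ is real, this persists for small $\epsilon$. Hence $h_\gamma>2$ at these angles, which proves the oscillation bound.

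For small $\epsilon$, every root at every $\theta\in\mathcal I$ satisfies $(\operatorname{Arg}r)^2<1/100$ or $(\operatorname{Arg}r)^2>2$. So $h_\gamma$ omits $[1/100,2]$ on $\mathcal I$. The conditions obtained at our $2L+1$ angles are open in $\theta$, so there is a discontinuity strictly between any two consecutive ones.

All these conditions are also open in $(A,\gamma)$. The last assertion follows because $\mathcal K$ is continuous at matrices of spectral radius below one [Mit20, Lemma 3.1]. ∎

**Remark 3.3.** Theorem 3.2 shows that the continuity assertion in [Mit21, Theorem 3.5(iii)] is incorrect. The characterization of the zeros of $h_\gamma$ given there is unaffected.

There is a simple repair when the spectral radius and $\gamma$ are below one. Then $P(1,\theta)=|\det(e^{i\theta}I-A)|^2\ne0$, so the minimum of $\operatorname{Arg}(r-1)^2$ over all roots is continuous and has the same zeros as $h_\gamma$. Our lower bound concerns $h_\gamma$ as defined. It does not cover this modification, or the variant in [Mit21] that discards the roots in a thin ellipse.

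## 4 Lower bounds for the distance to uncontrollability

The freedom to choose $B$ allows the level polynomial to be prescribed exactly. This gives oscillations of constant height in a continuous certificate.

### 4.1 Prescribing the level polynomial

Call a polynomial *monic of order $n$* if it has the form $(zw)^n+\sum_{j,k<n}a_{jk}z^jw^k$. Products of monic polynomials are monic.

If $G$ is monic, so is $G^\#(z,w)=\overline{G(\bar w,\bar z)}$. For real $r$ we have $GG^\#=|G|^2$. At a fixed angle, the roots of $G^\#$ in $r$ are the conjugates of those of $G$, so $\phi_{GG^\#}=\phi_G$.

**Lemma 4.1.** *Let $\Pi$ be monic of order $n\ge2$. Suppose that $\Pi(z,\bar z)$ is real with minimum zero and that $\Pi(0,0)>0$. Then there are $B\in\mathbb C^{n\times n}$ and $\eta>0$ such that $\tau(J,B)=1$ and the final level polynomial is $\eta^{2n}\Pi(z/\eta,w/\eta)$. In particular, the final level is admissible, $f_1=\phi_\Pi^2$, and the spread is that of $\Pi$.*

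*Proof.* For Hermitian $E$, let $Q_E=\det((zI-J)(wI-J^*)+E)$. The coefficient of $z^n$ is $w^n$, and that of $w^n$ is $z^n$, so $Q_E$ is monic. It is real when $w=\bar z$, so its lower coefficients form a Hermitian matrix. Thus $E\mapsto Q_E$ is a polynomial map between real affine spaces of dimension $n^2$. Its derivative at zero is
$$E\longmapsto\sum_{j,k=0}^{n-1}\operatorname{tr}\big((J^*)^kJ^jE\big)\,z^{n-1-j}w^{n-1-k}.$$

The matrix $(J^*)^kJ^j$ consists of $n-\max\{j,k\}$ ones on the diagonal with offset $j-k$. For a fixed offset these supports are strictly nested. The $n^2$ matrices are therefore linearly independent, and the derivative is invertible. By the inverse function theorem, $\eta^{2n}\Pi(z/\eta,w/\eta)=Q_E$ for all small $\eta$, with $E\to0$ as $\eta\to0$. Put $B=(I+E)^{1/2}$.

The rank of $zI-J$ is always at least $n-1$, and $\sigma_{\min}(zI-J)\ge1$ for $|z|\ge2$. By compactness, the second smallest singular value of $zI-J$ is bounded below on $\mathbb C$ by a positive number. For small $E$, the matrix $(zI-J)(zI-J)^*+E$ thus has at least $n-1$ positive eigenvalues at every $z$. Its smallest eigenvalue, which is $\sigma_{\min}([J-zI\;\;B])^2-1$, has the sign of $Q_E(z,\bar z)$. Hence $\tau(J,B)=1$. ∎

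### 4.2 A certificate $f_\gamma$ with many oscillations

We construct a rational function that maps the positive axis to a curve weaving across the real line, and maps a sector to a narrow band around that curve. A real parameter that sweeps back and forth then meets and leaves the band many times.

**Lemma 4.2.** *There is an absolute constant $c_1\in(0,1/32]$ with the following property. Let $0<\ell\le1$, and let $m\ge1$ and $S\ge1/\ell$ be integers. Then there is a monic $G$ of order at most $8S+2m+4$, with $G(0,0)\ne0$, such that:*

*i. at each angle $G$ is a polynomial in $s=r^2$, whose roots are simple for all but finitely many $\theta\in(-\pi,\pi]$;*

*ii. $\operatorname{osc}(\phi_G;0,c_1\ell)\ge8mS$;*

*iii. all roots satisfy $\chi_0^{-1}\le|s|\le\chi_0$, where $\chi_0=CmSe^{2S\ell}$.*

*Proof.* Write $s=e^\xi$, and define $Y_0=\mu+i\nu$, where
$$\mu=\sum_{j=-2S}^{2S}\tanh\frac{\xi-j\ell}2,\qquad\nu=\sum_{j=-S}^{S}\frac{(-1)^j}{1+64\ell^{-2}\sinh^2\frac{\xi-j\ell}2}.$$
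With $s_j=e^{j\ell}$, the hyperbolic tangent equals $(s-s_j)/(s+s_j)$, and $4\sinh^2\frac{\xi-j\ell}2=s/s_j-2+s_j/s$. So $Y_0$ is a rational function of $s$ of degree at most $8S+3$, with finite values at $0$ and $\infty$. With $R=100e^{2S\ell}$, the same formulas give
$$|Y_0|\ge3.5S\quad\text{if }|s|\ge R\text{ or }|s|\le1/R.\tag{4.1}$$

*Step 1: estimates in a strip.* For real $a,b$,
$$\operatorname{Re}\sinh^2\frac{a+ib}2=\sinh^2\frac a2\,\cos b-\sin^2\frac b2.$$
Thus, for $|\operatorname{Im}\xi|\le\ell/8$, the $j$th denominator of $\nu$ has real part at least $\frac34+8(\operatorname{Re}\xi/\ell-j)^2$, and so $|\nu|\le C$. The $j$th term of $\mu$ is bounded there, and its derivative has modulus at most $Ce^{-|\operatorname{Re}\xi-j\ell|}$. Summing, and applying Cauchy's estimate to $\nu$, we obtain
$$|Y_0|\le CS,\qquad|\mu'|+|\nu'|\le C/\ell\qquad\text{for }|\operatorname{Im}\xi|\le\ell/16,\tag{4.2}$$
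where derivatives are taken in $\xi$.

On the real line $\mu$ is odd and increasing. Moreover, $\mu'\ge c/\ell$ for $|\xi|\le2S\ell$, since at least $1/\ell$ of the nodes $j\ell$ lie within distance $2$ of $\xi$. For $|j|\le S$,
$$(-1)^j\nu(j\ell)\ge1-2\sum_{k\ge1}\frac1{16k^2}>\frac34.$$

Put $t_j=\mu(j\ell)$ for $|j|\le S$, and $T=t_S\le3S$. If a real $\xi$ is within $c\ell$ of $j\ell$, then $|\nu(\xi)|\ge1/2$. Otherwise $|\mu(\xi)-t_j|$ is bounded below by an absolute constant. Hence
$$|Y_0-t_j|\ge c_2\quad\text{for all real }\xi.\tag{4.3}$$
By (4.2), we can choose $c_1\le1/32$ so that $|Y_0-t_j|\ge c_2/2$ throughout the sector $\Sigma=\{s\neq 0:|\operatorname{Arg}s|\le2c_1\ell\}$.

*Step 2: adding poles at zero and infinity.* Let
$$Y=\omega Y_0,\qquad\omega(s)=(1+\eta/s)^m(1+\eta s)^{m+1},\qquad\eta=\frac{c_3}{mSR}.$$
For small $c_3$, (4.2) gives $|Y-Y_0|\le c_2/4$ on the part of $\Sigma$ where $1/R\le|s|\le R$. On the rest of $\Sigma$ we have $|\omega|\ge1$, so $|Y|>T$ by (4.1). Thus $Y$ omits every $t_j$ on $\Sigma$.

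For $-S\le j<S$, the function $\nu$ has a zero between $j\ell$ and $(j+1)\ell$. By (4.3), the value of $Y_0$ there lies in $[t_j+c_2,t_{j+1}-c_2]$. Since $\omega$ is real for $s>0$, the function $Y$ takes a real value $t_j'\in(t_j,t_{j+1})$ at some $s>0$.

If $|s|\ge2/\eta$ or $|s|\le\eta/2$, then $|\omega|\ge0.9$, and again $|Y|>T$.

*Step 3: the polynomial.* Write $Y_0=U_0/V$ in lowest terms. By (4.1), $\deg U_0=\deg V$ and $U_0(0)V(0)\ne0$. Put $U=U_0\,(s+\eta)^m(1+\eta s)^{m+1}$. The poles of $Y_0$ lie in $1/R<|s|<R$, so $Y=U/(s^mV)$ is also in lowest terms. Let $G$ be
$$U(zw)-\tfrac T2(z^{2m}+w^{2m})V(zw)=U(s)-T\cos(2m\theta)\,s^mV(s),$$
divided by the leading coefficient of $U$. It is monic of order $\deg V+2m+1$, and its roots are the solutions of $Y(s)=T\cos(2m\theta)$.

Part (i) holds because $Y$ has finitely many critical values, and (iii) holds with $\chi_0=2/\eta$. Finally, $T\cos(2m\theta)$ traverses $[-T,T]$ a total of $4m$ times. We have $\phi_G=0$ when it equals some $t_j'$, and $\phi_G\ge c_1\ell$ when it equals some $t_j$. Each traversal gives $2S$ oscillations, which proves (ii). ∎

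**Theorem 4.3.** *Let $n$ be sufficiently large, $0<\delta\le c_1$, and $X\ge n^3$. There is a pair of $n\times n$ matrices with $\tau(A,B)=1$ whose final level is admissible, has spread at most $X$, and satisfies*
$$\operatorname{osc}(f_1;0,\delta^2)\ge c\,n\min\Big\{n,\frac{\log X}\delta\Big\}.$$
*In particular, taking $X=e^n$ gives $\operatorname{osc}(f_1;0,c_1^2)\ge cn^2$.*

*Proof.* Apply Lemma 4.2 with
$$\ell=\max\Big\{\frac\delta{c_1},\frac{80}n\Big\},\qquad m=\Big\lfloor\frac n{10}\Big\rfloor,\qquad S=\Big\lfloor\min\Big\{\frac n{40},\frac{\log X}{8\ell}\Big\}\Big\rfloor.$$
For large $n$ we have $S\ell\ge1$ and $\chi_0\le Cn^2X^{1/4}\le X$, and the order $M$ of $G$ satisfies $2M\le n$.

Now apply Lemma 4.1 to $\Pi=GG^\#(1+zw)^{n-2M}$. The last factor contributes only the roots $r=\pm i$. Since $G$ is even in $r$, we have $\phi_G\le\pi/2$, and so $\phi_\Pi=\phi_G$. The number $8mS$ has the stated size. ∎

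### 4.3 Cubically many points of nondifferentiability

Each rise in Theorem 4.3 carries a root across a sector of fixed opening. We now add a second copy of the roots, displaced in a direction that alternates on the order of $n$ times across that sector.

**Theorem 4.4.** *For every sufficiently large $n$, there is a pair of $n\times n$ matrices with $\tau(A,B)=1$ and admissible final level such that $f_1$ is nondifferentiable at no fewer than $cn^3$ angles.*

*Proof.* Take $G$, of order $M$, from Lemma 4.2 with $\ell=1$ and $m=S=\lfloor n/100\rfloor$. Let $\Phi=2\phi_G$, which is the least value of $|\operatorname{Arg}s|$ among the roots.

There are $8S^2$ disjoint intervals on which $\Phi$ goes from $c_1$ to $2c_1$ without leaving $[c_1,2c_1]$. In each, choose an increasing sequence of at least $cS$ test angles at which $\sin(S\Phi)$ alternates strictly in sign. After moving them slightly, we may assume that $G$ has simple roots at all test angles.

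For positive $\eta$ and $\epsilon$, let
$$\widetilde G=(1+\eta s)^{S+1}G-\epsilon s^{S+1}\partial_sG.$$
Since $s\partial_s=\frac12(z\partial_z+w\partial_w)$, this is a multiple of a monic polynomial of order $M+S+1$. Its constant term is nonzero. At a test angle, as $\epsilon\to0$, each root $s$ of $G$ gives a root
$$\tilde s=s\Big(1+\frac{\epsilon s^S}{(1+\eta s)^{S+1}}+\mathcal O(\epsilon^2)\Big)$$
of $\widetilde G$, provided $\eta<1/\chi_0$. The remaining roots tend to $-1/\eta$.

Fix $\eta$ so small that $\operatorname{Im}\big(s^S/(1+\eta s)^{S+1}\big)$ has the sign of $\operatorname{Im}s^S$ for every root attaining $\Phi$ at a test angle. For these roots and small $\epsilon$, the difference $|\operatorname{Arg}\tilde s|-|\operatorname{Arg}s|$ has the sign of $\sin(S\Phi)$. Hence, with $\widetilde\Phi=2\phi_{\widetilde G}$, the difference $\widetilde\Phi-\Phi$ alternates strictly in sign along each sequence of test angles. Fix such an $\epsilon$.

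To make the crossings transversal, replace $\widetilde G(z,w)$ by $\widetilde G(e^{i\psi/2}z,e^{i\psi/2}w)$, normalized to be monic. This multiplies each root $\tilde s$ by $e^{-i\psi}$, and the alternation persists for small real $\psi$. Outside a finite set $\mathcal E$ of angles, the distinct roots $s(\theta)$ and $\tilde s(\theta)$ are locally analytic. By Sard's theorem, we may choose $\psi$ to be neither a critical value of any local branch of $\operatorname{Arg}\tilde s\pm\operatorname{Arg}s$ nor a value of such an expression on $\mathcal E$.

Apply Lemma 4.1 to $GG^\#\widetilde G\widetilde G^\#$, whose order is at most $42S+18\le n$, padded by a power of $1+zw$. Then
$$2\sqrt{f_1}=\min\{\Phi,\widetilde\Phi\}.$$
Between consecutive test angles of a sequence there is a $\theta_*$ with $\Phi(\theta_*)=\widetilde\Phi(\theta_*)\in[c_1,2c_1]$. By the choice of $\psi$, we have $\theta_*\notin\mathcal E$, and the branches $|\operatorname{Arg}s|$ and $|\operatorname{Arg}\tilde s-\psi|$ attaining this value have different derivatives there.

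Both branches lie above $2\sqrt{f_1}$ and touch it at $\theta_*$, so $\sqrt{f_1}$ is not differentiable at $\theta_*$. Since $f_1(\theta_*)>0$, neither is $f_1$. There are at least $cS^3$ such angles. ∎

**Remark 4.5.** An implementation that puts a breakpoint at every point of nondifferentiability can thus need $\Omega(n^6)$ work, the cost of Gu's original test. At a fixed tolerance, however, Theorem 1.1(ii) shows that most of these points need not be resolved.

## 5 Matching upper bounds

### 5.1 A bound in terms of the dimension

The quadratic bound is a component count in the spirit of [BLO04]. We use Milnor's theorem [Mil64]: the common zero set in $\mathbb R^2$ of real polynomials of degree at most $d$ has at most $d(2d-1)$ components.

**Theorem 5.1.** *Let $p$ be any of the three certificates at an admissible level, and let $0<a<\pi$. Then $\{p\le a^2\}$ is a union of at most $Cn^2$ intervals. Consequently, $p$ has at most $Cn^2$ oscillations between any two distinct levels, and Theorem 1.1(ii) holds.*

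*Proof.* Set $\theta=\pi$ aside, put $t=\tan(\theta/2)$, and clear denominators. Then $P$ becomes a real polynomial in $(r,t)$ of degree $\mathcal O(n)$. The set
$$\{(u,t)\in\mathbb R^2:P(u^2e^{ia},t)=0\}$$
has $\mathcal O(n^2)$ components. Its projection to the $t$-axis is thus a union of $\mathcal O(n^2)$ intervals, and $p\le a^2$ on them. On each complementary interval, the number of roots with $|\operatorname{Arg}r|<a$ is constant. This proves the first assertion for $f_\gamma$ and $g_\gamma$.

For $h_\gamma$, let $\hat P$ be the squarefree part of $P$. Subdivide further at the $\mathcal O(n^2)$ zeros of its discriminant in $r$, and at the zeros of $\hat P(1,t)$ unless that polynomial vanishes identically. On each resulting open interval the roots of $\hat P$ stay distinct. None enters or leaves the real axis, and none crosses $0$ or $1$. So $\{h_\gamma\le a^2\}$ contains or misses the whole interval.

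The oscillation bound follows by choosing $a^2$ between the two levels. For Theorem 1.1(ii), apply the first assertion at the levels $j\varepsilon\|p\|_\infty$ with $0<j<1/\varepsilon$, and use a constant on each interval of the common refinement. ∎

### 5.2 A bound in terms of the spread

For $f_\gamma$ and $g_\gamma$, many large oscillations require a large spread. Our proof uses a theorem of Nazarov, Polterovich, and Sodin [NPS05, Theorem 1.8]. Let $u$ be harmonic near the closed unit disk, not identically zero, with $u(0)=0$ and at most $d\ge2$ sign changes on the unit circle. Their theorem states that $\{u>0\}$ has area at least $c/\log d$ in the disk.

**Theorem 5.2.** *Let $p$ be $f_\gamma$ or $g_\gamma$ at an admissible level, with spread $\chi$. For $0\le a<a+\delta\le\pi$ and $0<\varepsilon\le1$,*
$$\operatorname{osc}(\sqrt p;a,a+\delta)\le\frac{Cn\log(2n)\log(2\chi)}\delta,\qquad k(p,\varepsilon)\le\frac{Cn\log(2n)\log(2\chi)}{\varepsilon^2}.$$

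*Proof.* Let $\theta_1<\theta_1'<\dots<\theta_L<\theta_L'$ witness the oscillations. By continuity, we may assume that $\phi_P(\theta_j)=a$. Choose a root $r_j$ of $P(\cdot,\theta_j)$ with argument $a$, and let $\Delta_j$ be the closed disk with center $r_j$ and radius $\delta|r_j|/8$. Arguments in $\Delta_j$ differ from $a$ by less than $\delta/2$. Therefore
$$F_j(r)=P(r,\theta_j)/P(r,\theta_j')$$
is holomorphic near $\Delta_j$, is nonconstant, and vanishes at $r_j$.

On the boundary circle, $\operatorname{Re}F_j$ has the sign of $\operatorname{Re}\big(P(r,\theta_j)\overline{P(r,\theta_j')}\big)$. This is a trigonometric polynomial of degree at most $2n$, so it has at most $4n$ sign changes. Let $\Omega_j=\{r\in\Delta_j:\operatorname{Re}F_j<0\}$, and let $\mathfrak m$ be area measure with density $|r|^{-2}$. The quoted theorem, applied to $-\operatorname{Re}F_j$, gives
$$\mathfrak m(\Omega_j)\ge c\delta^2/\log(2n).$$
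All the disks lie in one polar rectangle of $\mathfrak m$-measure at most $\delta\log(3\chi)$.

If $r\in\Omega_j$, then $\operatorname{Re}P(r,\cdot)$ or $\operatorname{Im}P(r,\cdot)$ changes sign in $(\theta_j,\theta_j')$. Each of these has at most $4n$ sign changes, so $r$ lies in at most $8n$ of the sets $\Omega_j$. Hence
$$L\,c\delta^2/\log(2n)\le8n\,\delta\log(3\chi),$$
which is the first bound.

For the second, put $\delta=\varepsilon/(4\pi)$. Moving from left to right, start a new constant piece whenever $\sqrt p$ has changed by $2\delta$. The error in $p$ is at most $\varepsilon$. On each completed piece, $\sqrt p$ crosses one of at most $\pi/\delta$ bands $[j\delta,(j+1)\delta]$. Each band is crossed downward at most once more than upward, so the first bound gives the result. ∎

By Theorems 5.1 and 5.2, the count in Theorem 4.3 is optimal up to a factor $C\log n$ throughout its range of $n$, $\delta$, and $X$. Likewise, with polynomially bounded spread, $cn^2$ oscillations of $\sqrt{g_\gamma}$ across one band can have height at most $\mathcal O(\log^2n/n)$, and Theorem 2.2 attains $c/n$.

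In continuous time, the pencil in [Mit21, Theorem 2.1] gives $\chi\le\kappa(A)(1+\gamma)/(1-\gamma)$. So if $\kappa(A)$ is polynomially bounded and $\gamma$ is bounded away from $1$, an approximant of size $\mathcal O(n\log^2n)$ exists at any fixed absolute accuracy.

**Remark 5.3.** These upper bounds say that a small approximant exists, not that samples of the certificate can identify it. For $0<\varphi<\pi/4$, take
$$A=\begin{bmatrix}0&\cos\varphi\\0&0\end{bmatrix}\oplus[\,\rho e^{i\theta_0}],\qquad BB^*=\operatorname{diag}\big(\tfrac54-\cos^2\varphi,\ \tfrac54,\ b^2\big),\qquad\gamma=1.$$
The first block has roots $\pm\frac12e^{\pm i\varphi}$ at every angle. The second has level polynomial $r^2-2r\rho\cos(\theta-\theta_0)+\rho^2+b^2-1$.

If $b$ is sufficiently large relative to $\rho$, then $f_1\equiv\varphi^2$ and $\tau(A,B)>1$. If $b=0$ and $\rho$ is sufficiently large, then $\tau(A,B)=0$, yet $f_1=\varphi^2$ outside an arc of length $4\varphi$ around $\theta_0$. Distinguishing these cases with certainty from values of $f_1$ alone takes at least $\pi/(2\varphi)$ samples, although $n=3$.

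## 6 Concluding remarks

At a fixed small relative accuracy, the worst-case size of all three certificates is $\Theta(n^2)$. The factor $k$ in the work bound $\mathcal O(kn^3)$ is therefore not merely a feature of the interpolation software.

The examples differ in character. The discrete-time ones have modest norms and Kreiss constants, and they exploit a discontinuity that can be removed. Those of §2 and §4 are obtained by taking parameters sufficiently small, and we do not claim that they can be represented in double precision. In §2 the Kreiss constants are large, and in §4 the systems have $n$ inputs. Our results are thus compatible with the practical speed reported in [Mit21].

We have not determined whether the factor $\log n$ in Theorem 5.2 is necessary, whether the cubic count in Theorem 4.4 is the largest possible, or whether Theorem 2.2 holds with bounded Kreiss constants.
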